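\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ratio}{\operatorname{ratio}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\nnlinkage}{\textup{\textsc{NN-linkage}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Which Lance--Williams Recurrences\\ Approximate the Sum of Diameters?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lance--Williams (LW) recurrence defines a three-parameter family of symmetric, constant-coefficient merge rules for hierarchical clustering. The neural model \nnlinkage{} can execute each of these rules at every input size, and it has been trained to minimize the clock-tree objective, the sum of the diameters of all clusters in the tree. We ask which of these rules stay within a constant factor of the optimum as the input grows. We answer this for all rules without inversions: a rule with coefficients $(\alpha,\beta,\gamma)$ is a constant-factor approximation on all finite metric spaces if and only if
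\[
\alpha=\tfrac12,\qquad 0<\beta<\tfrac12,\qquad |\gamma|<\tfrac12 .
\]
Single linkage, complete linkage and weighted average linkage all lie on the boundary of this open rectangle, and all three fail. Weighted average linkage can lose a factor $\Omega(n/\log n)$, yet adding any fixed small positive multiple of the merge height to its update makes the ratio constant.
\end{abstract}

\section{Introduction}

A linkage algorithm for hierarchical clustering (HC) is specified by a local update rule, but it is judged by the whole tree that it returns. The update is applied $n-1$ times, so a small bias in it can be harmless on short inputs and decisive on long ones. This matters when a rule is learned on small instances and then used on large ones.

\citet{Nerem2026} propose such a learned rule, \nnlinkage{}, whose architecture follows the Lance--Williams (LW) recurrence. They prove that fixed weights suffice to execute any symmetric constant-coefficient LW rule at all input sizes. They also train the model on zero-skew clock routing, which amounts to minimizing the sum of cluster diameters, and they give a four-point instance on which the baseline, complete linkage (CL), loses a factor $5/4$. Their theorem identifies a family of rules that the model can run at any size. It leaves aside the question of which members of that family remain \emph{good} for this objective at any size.

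\paragraph{Our Contribution.}
We answer this question for every inversion-free rule in the family (Thm.~\ref{thm:main}). The rules with a bounded approximation ratio on general metrics form an open rectangle in the plane $\alpha=1/2$. To our knowledge, no rule in the family was known to have such a guarantee. The rectangle excludes single linkage (SL), CL, weighted average linkage (WPGMA), and the flexible strategy of Lance and Williams. Its center is the rule
\[
D(A\cup B,C)=\tfrac12D(A,C)+\tfrac12D(B,C)+\tfrac14D(A,B).
\]
Each of the four sides of the rectangle comes from a different obstruction, and we give an explicit family of instances for each. For CL, these raise the lower bound on general metrics from $5/4$ to $\Omega(\log\log n)$.

\paragraph{Related Work.}
The recurrence is due to \citet{LW1967}. Its coefficients have been classified by qualitative properties, including absence of inversions \citep{Milligan1979,Batagelj1981} and conservation or dilation of space \citep{DuBien1979,ChenVanNess1996}. Ours is a classification by approximation ratio. \citet{Balcan2017} study the different problem of selecting a parameterized linkage rule from sample instances.

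For zero-skew trees in general metrics, \citet{Charikar2004} gave a $2e$-approximation, which \citet{ZM2002} improved to $4$. We use the packing lower bound from this line of work. Those algorithms are built for the problem and are not symmetric LW rules, and our unoptimized constants do not compete with theirs. \citet{ChenYoung2019} reduced the rectilinear problem to the sum of diameters and showed that CL is a constant-factor approximation in that planar setting. Theirs is the closest earlier guarantee for an LW rule, and we show that it does not extend to all metrics.

Other worst-case analyses of linkage concern the largest diameter in a single $k$-clustering. There CL has a constant ratio in fixed dimension \citep{GR2017}, improving on \citet{Ackermann2014}, and ratio $\Omega(k)$ in general metrics \citep{Arutyunova2021}. \citet{DasguptaLaber2024} prove bounds polynomial in $k$ for CL and a wider class of rules. These results do not decide whether the ratio is bounded for an objective summed over the whole tree.

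\section{Model}

\paragraph{Preliminaries.}
Let $(X,d)$ be a finite metric space with at least two points. The cost of a binary clustering tree $\mathcal T$ on $X$ is $\cost(\mathcal T)=\sum_U\diam(U)$, summed over all its clusters, and $\OPT$ is the minimum cost. An \emph{LW rule} starts from the singletons with $D=d$. It repeatedly merges a pair $A,B$ minimizing $D(A,B)$ and sets
\begin{equation}\label{eq:lw}
D(A\cup B,C)=\alpha D(A,C)+\alpha D(B,C)+\beta D(A,B)+\gamma\,|D(A,C)-D(B,C)|,
\end{equation}
where $\alpha,\beta,\gamma$ are real constants.\footnote{\citet{Nerem2026} maximize the score $-D$. This reverses the sign of $\gamma$ and leaves our rectangle unchanged.} Put
\[
a=\alpha-\gamma,\qquad b=\alpha+\gamma,\qquad M(y,y')=a\min\{y,y'\}+b\max\{y,y'\},
\]
so that the update is $M(D(A,C),D(B,C))+\beta D(A,B)$. The \emph{height} of $U=A\cup B$ is $h_U=D(A,B)$, and leaves have height zero.

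A rule is \emph{inversion-free} if the update is at least $D(A,B)$ whenever $D(A,C),D(B,C)\ge D(A,B)\ge0$. This is equivalent to the standard conditions $b\ge0$, $\alpha\ge0$ and $2\alpha+\beta\ge1$ \citep{Batagelj1981}. Let $\ratio(n)$ be the supremum of $\cost(\mathcal T)/\OPT$ over all metrics with at most $n$ points and all trees the rule can return under any tie-breaking. Since $\OPT\ge\diam(X)$, we always have $\ratio(n)\le n-1$.

\paragraph{Classification.}
We now state the main result. The proofs of the upper bounds are in App.~\ref{app:proofs}, and those of the lower bounds are in App.~\ref{app:lower}.

\begin{theorem}[Classification of LW rules]\label{thm:main}
An inversion-free LW rule satisfies $\sup_n\ratio(n)<\infty$ if and only if $\alpha=1/2$, $0<\beta<1/2$ and $|\gamma|<1/2$.
\end{theorem}

\begin{corollary}[Size-invariant approximation]\label{cor:nn}
Given exact singleton scores, one fixed \nnlinkage{} model with one-dimensional merge embeddings is a constant-factor approximation for the sum of diameters on all finite metric spaces. In the $L_1$ plane, its trees give zero-skew clock trees whose wire length is within the same factor of optimal.
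\end{corollary}

\paragraph{Inside the Rectangle.}
Fix a rule in the rectangle, so that $a+b=1$ and $0<b<1$, and fix a run of it. Constants depend only on $b$ and $\beta$ unless a subscript says otherwise. We write $A,B$ for the children of a cluster $U$. For $f:X\to\mathbb R$, define
\[
e_{\{x\}}(f)=f(x),\qquad e_U(f)=\beta h_U+M(e_A(f),e_B(f)).
\]
This is the value of a random-turn game in the sense of \citet{Peres2007}: a token descends the tree, moved by a maximizer with probability $b$ and by a minimizer otherwise. The map $e_U$ is monotone and commutes with adding constants. With $d_z=d(z,\cdot)$, define
\[
\rho_U=\min_{z\in X}e_U(d_z),\qquad
w_U=\beta h_U+\max\{w_A,w_B\},\qquad
\pi_U=\bigl[h_U-2\min\{\rho_A,\rho_B\}\bigr]_+,
\]
where $w=0$ on leaves. We call $\rho_U$ the \emph{radius} of $U$, and a minimizer $z$ a \emph{center}. The \emph{penalty} $w_U$ bounds the accumulated $\beta$ terms, in that $0\le e_U(0)\le w_U$. The \emph{excess} $\pi_U\in[0,h_U]$ is the part of a merge height that the radii do not explain. Two clusters \emph{coexist} if they belong to a common partition of the run.

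\begin{lemma}[Heights and test functions]\label{lem:basic}
Heights are nondecreasing along the run, $h_U\ge(1+\beta)h_A$ for each child $A$ of $U$, and $w_U\le(1+\beta)h_U$. For coexisting clusters $A,B$,
\begin{align}
D(A,B)&\le e_A(f)+e_B(g) &&\text{if $d(x,y)\le f(x)+g(y)$ on $A\times B$},\label{eq:upper}\\
D(A,B)&\ge e_A(-f)+e_B(f) &&\text{if $f$ is $1$-Lipschitz}.\label{eq:lower}
\end{align}
\end{lemma}

Let $\cF$ be the set of non-leaf clusters of height at most $4\,\OPT$. For any quantity $y_U$, write $\Sigma_y=\sum_{U\in\cF}y_U$. By Eq.~\eqref{eq:upper}, clusters that survive well past twice their radius have well-separated centers. Every tree must pay to connect these centers, which gives the next bound.

\begin{lemma}[Charging the excess]\label{lem:charge}
For every $\varepsilon\in(0,1)$, we have $\Sigma_\pi\le\varepsilon\Sigma_h+C_\varepsilon\OPT$.
\end{lemma}

Call a family $\Phi_U\ge0$ \emph{contracting with input $y$} if it vanishes on leaves and, at every merge, one of the two orderings of the children satisfies
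\[
\Phi_U\le\Phi_A+(1-c)\Phi_B+Cy_U ,
\]
for constants $c\in(0,1)$ and $C$.

\begin{lemma}[Summation]\label{lem:sum}
If $\Phi$ is contracting with input $y$ and $0\le y_U\le h_U$, then $\Sigma_\Phi\le C'\,\Sigma_y^{1/p}\,\Sigma_h^{1-1/p}$ for some constants $p>1$ and $C'$.
\end{lemma}

\begin{lemma}[Diameter potential]\label{lem:diam}
There is a contracting family $\Psi$ with input $h$ such that $\diam(U)\le2\Psi_U$.
\end{lemma}

\begin{proposition}[Radius potential]\label{prop:radius}
There is a contracting family $\Phi$ with input $\pi$ such that $\rho_U\le w_U+\Phi_U$.
\end{proposition}

Prop.~\ref{prop:radius} is the main step. Informally, it says that the geometric part of a radius grows by a factor strictly below two when the number of clusters halves. The penalty grows by a factor of about $1+2\beta$, which is below two exactly when $\beta<1/2$. The map $M$ is concave for $b<1/2$ and convex for $b\ge1/2$, and the two cases need different potentials. In the convex case we also use the order of past merges: $D(A,B)$ can be expanded through the children of whichever of $A,B$ was formed later, and this yields a better center.

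\paragraph{Outside the Rectangle.}
When $\alpha=1/2$, a rule is inversion-free exactly when $b\ge0$ and $\beta\ge0$. The following cases therefore cover all remaining rules. App.~\ref{app:params} lists the consequences for named methods.

\begin{proposition}[Lower bounds]\label{prop:lower}
An inversion-free rule with $\alpha\ne1/2$ has unbounded ratio. An inversion-free rule with $\alpha=1/2$ satisfies
\[
\ratio(n)=
\begin{cases}
\Omega(n/\log n)&\text{if $\beta=0$ and $b<1$},\\
\Omega(\log n)&\text{if $b=0$},\\
\Omega(\log\log n)&\text{if $b\ge1$},\\
\Omega(\sqrt{\log n})&\text{if $\beta\ge1/2$}.
\end{cases}
\]
Except possibly when $\alpha=0$, these conclusions hold for every way of breaking ties.
\end{proposition}

\section{Conclusion}

Among inversion-free symmetric LW rules with constant coefficients, a bounded ratio for the sum of diameters is an open condition on $\beta$ and $\gamma$, and an exact condition on $\alpha$. A learner restricted to this family can tune $\beta$ and $\gamma$ inside the rectangle and keep a guarantee at all input sizes, provided that $\alpha$ is fixed at $1/2$.

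Our classification does not cover rules with inversions, such as median linkage, or rules with size-dependent coefficients, such as group average and Ward linkage. It also concerns general metrics. In the $L_1$ plane the good region contains both our rectangle and CL, and determining it is open. So is the best constant attained inside the rectangle.

\appendix

\section{Proofs}\label{app:proofs}

When one merge $U=A\cup B$ is under discussion, we abbreviate $h=h_U$ and $\pi=\pi_U$. Suprema over $f$ range over the $1$-Lipschitz functions on $X$.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Necessity is Prop.~\ref{prop:lower}. For sufficiency, Prop.~\ref{prop:radius} gives
\[
h_U\le\pi_U+2\min\{w_A,w_B\}+2(\Phi_A+\Phi_B).
\]
Since $\min\{w_A,w_B\}=w_A+w_B-w_U+\beta h_U$, these minima telescope over $\cF$ to at most $\beta\Sigma_h$. Lem.~\ref{lem:sum} and $\Sigma_\pi\le\Sigma_h$ now give
\[
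(1-2\beta)\Sigma_h\le\Sigma_\pi+2\Sigma_\Phi\le(1+2C')\,\Sigma_\pi^{1/p}\,\Sigma_h^{1-1/p}.
\]
As $\beta<1/2$, we get $\Sigma_h\le C\Sigma_\pi$ for a constant $C\ge1$. Lem.~\ref{lem:charge} with $\varepsilon=1/(2C)$ yields $\Sigma_h=O(\OPT)$. By Lems.~\ref{lem:sum} and~\ref{lem:diam}, the clusters in $\cF$ have total diameter $O(\Sigma_h)=O(\OPT)$.

Consider the partition left after the merges in $\cF$. Any two of its clusters have $D>4\,\OPT$. Two clusters of height at most $\OPT$ would satisfy $D(A,B)\le\diam(X)+w_A+w_B\le4\,\OPT$ by Lem.~\ref{lem:basic}, so there is at most one such cluster. Hence at most $\Sigma_h/\OPT$ merges remain, and each costs at most $\diam(X)\le\OPT$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:nn}]
\citet[Thm.~5]{Nerem2026} show that, given exact singleton scores, \nnlinkage{} realizes any rule of the form \eqref{eq:lw} at all input sizes. Their construction uses one embedding coordinate. Apply it to $(\alpha,\beta,\gamma)=(\frac12,\frac14,0)$. In the $L_1$ plane, the shortest zero-skew embedding of $\mathcal T$ has length $\frac12(\cost(\mathcal T)+\diam(X))$ \citep{ChenYoung2019}, which gives the second claim.
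\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:basic}]
When $U$ is formed, every current value of $D$ is at least $h_U$. Since $M\ge\min$, each new value $D(U,C)$ is at least $(1+\beta)h_U$. Later updates never fall below the smaller of the two values they replace. This proves the first two claims. By induction, $w_U\le\beta h_U+(1+\beta)\max\{h_A,h_B\}\le(1+\beta)h_U$.

Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} hold for two leaves. Otherwise, by symmetry, suppose that $A=A_1\cup A_2$ was formed after $B$. Then $D(A,B)=\beta h_A+M(D(A_1,B),D(A_2,B))$. Both inequalities follow by induction, because $M$ is monotone and commutes with adding constants.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:charge}]
Let $P(r)$ be the largest number of points of $X$ at pairwise distances greater than $r$. In any binary tree, such points have $P(r)-1$ distinct pairwise lowest common ancestors, each of diameter greater than $r$. This gives the packing bound
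\[
\OPT\ge\int_0^\infty(P(r)-1)\,dr .
\]
Let $\mathcal G=\{U\in\cF:\pi_U>\varepsilon h_U\}$ and $\eta=\min\{\varepsilon/2,\ \beta/(1+\beta)\}$. For each $U\in\mathcal G$, select a child $A$ with $2\rho_A<(1-\varepsilon)h_U$, and let $I_U=((1-\eta)h_U,h_U)$.

Suppose $r\in I_U$. Then $h_A<r<h_U$, so $A$ is present after all merges of height at most $r$. Also $2\rho_A<(1-\varepsilon/2)r$, because $1-\varepsilon\le(1-\varepsilon/2)^2$. Any two clusters present at that moment have $D>r$. If $A,A'$ are two such selected children, with centers $z,z'$, then Eq.~\eqref{eq:upper} gives $r<\rho_A+d(z,z')+\rho_{A'}$, and so $d(z,z')>\varepsilon r/2$. Thus $r$ lies in at most $P(\varepsilon r/2)$ of the intervals, and
\[
\eta\sum_{U\in\mathcal G}h_U\le\int_0^{4\,\OPT}P(\varepsilon r/2)\,dr\le(4+2/\varepsilon)\OPT .
\]
Finally, $\Sigma_\pi\le\varepsilon\Sigma_h+\sum_{U\in\mathcal G}h_U$.
\end{proof}

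\begin{proof}[Proof of Lem.~\ref{lem:sum}]
Choose $q>1$ so large that $(1-c)^q+2^{-q}\le\beta/2$, and let $p=q/(q-1)$. H\"older's inequality gives
\[
\Phi_U^p\le(1+\beta/2)^{p-1}\bigl(\Phi_A^p+\Phi_B^p+(2Cy_U)^p\bigr).
\]
Put $Z_U=\Phi_U^p/h_U^{p-1}$, with $Z=0$ on leaves. By Lem.~\ref{lem:basic} and $y_U\le h_U$,
\[
Z_U\le\Bigl(\frac{1+\beta/2}{1+\beta}\Bigr)^{p-1}(Z_A+Z_B)+O(y_U).
\]
The factor is below one, so summing over $\cF$ gives $\Sigma_Z=O(\Sigma_y)$. A second use of H\"older's inequality gives $\Sigma_\Phi\le\Sigma_Z^{1/p}\Sigma_h^{1-1/p}$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:diam}]
Let $\mu=\min\{a,b\}\in(0,1/2]$. Define $l_{\{x\}}(f)=f(x)$ and
\[
l_U=(1-\mu)\min\{l_A,l_B\}+\mu\max\{l_A,l_B\},\qquad l_U^*(f)=-l_U(-f).
\]
Then $l_U\le l_U^*$ and $l_U\le e_U$. For $1$-Lipschitz $f$, Eq.~\eqref{eq:lower} therefore gives $l_A(f)\le h+l_B^*(f)$, and likewise with $A,B$ exchanged. Define the nonnegative quantities
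\[
T_U=\sup_f\,[l_U^*(f)-l_U(f)],\qquad V_U=\sup_f\,[\max_Uf-l_U(f)].
\]
Applying the definition of $V_U$ to $f$ and $-f$ shows that $\diam(U)\le2V_U$.

For every $1$-Lipschitz $f$ we have $l_A^*-l_B\le T_A+T_B+h$, and symmetrically. Since
\[
l_U^*-l_U=\mu(l_A^*-l_A+l_B^*-l_B)+(1-2\mu)\bigl(\max\{l_A^*,l_B^*\}-\min\{l_A,l_B\}\bigr),
\]
we obtain $T_U\le(1-\mu)(T_A+T_B)+h$. Also $l_U\ge\min\{l_A,l_B\}\ge l_A-h-T_B$, and symmetrically. Hence $V_U\le V_A+T_B+h$ for one ordering of the children. With this ordering, $\Psi=V+(2/\mu)T$ satisfies
\[
\Psi_U\le\Psi_A+(1-\mu/2)\Psi_B+(1+2/\mu)h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:radius} for $b<1/2$]
Let $\tau=a-b>0$. Here $M(y,y')=\min\{ay+by',\,by+ay'\}$. So $e_U$ is concave, and $e_U^*(f)=-e_U(-f)$ is convex, with
\[
e_U^*=-\beta h+a\max\{e_A^*,e_B^*\}+b\min\{e_A^*,e_B^*\}.
\]
Eq.~\eqref{eq:lower} reads $e_B(f)\le h+e_A^*(f)$, and likewise with $A,B$ exchanged.

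\step{The potential.}
Let $\nu_U=(\nu_A+\nu_B)/2$, with point masses at the leaves, and let $f_U=\E_{z\sim\nu_U}d_z$, which is $1$-Lipschitz. Define
\[
\bar\rho_U=\E_{z\sim\nu_U}e_U(d_z),\qquad R_U=e_U^*(f_U),\qquad S_U=\sup_f\,[e_U^*(f)-e_U(f)],
\]
\[
\Phi_U=2\bar\rho_U+2bR_U+aS_U .
\]
All four vanish on leaves. We have $R_U\ge-e_U(0)$ and $S_U\ge-2e_U(0)$, so $\Phi_U\ge2(\bar\rho_U-e_U(0))\ge0$. Hence $\rho_U\le\bar\rho_U\le w_U+\Phi_U$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
R_U\le\bar\rho_U+S_U,\qquad \E_{z\sim\nu_B}e_A(d_z)\le e_A(f_B)\le h+R_B ,
\end{equation}
and the second chain also holds with $A,B$ exchanged.

\step{One merge.}
Put $\ell_A=S_A+h$ and $\ell_B=S_B+h$, ordered so that $\ell_A\ge\ell_B$, and let $\Lambda=a\ell_A+b\ell_B$. We claim that
\begin{align*}
2\bar\rho_U&\le2\beta h+a(\bar\rho_A+\bar\rho_B)+b(2h+R_A+R_B),\\
2R_U&\le-2\beta h+R_A+R_B+\Lambda,\\
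S_U&\le-2\beta h-h+\Lambda+\tau[\ell_B]_+ .
\end{align*}
For the first, bound $M$ by the average that puts weight $a$ on the child containing $z$, and use Eq.~\eqref{eq:jensen}. For the second, convexity gives $2e_A^*(f_U)\le R_A+e_A^*(f_B)$, and $e_A^*(f_B)\le S_A+e_A(f_B)\le\ell_A+R_B$. The symmetric bound holds for $B$. For the third, write
\[
e_U^*-e_U=-2\beta h+b(e_A^*-e_A+e_B^*-e_B)+\tau\bigl(\max\{e_A^*,e_B^*\}-\min\{e_A,e_B\}\bigr).
\]
On $1$-Lipschitz functions, the last bracket is at most $\max\{S_A,\,S_A+S_B+h\}=S_A+[\ell_B]_+$.

Add the three bounds with weights $1,b,a$. The $\beta$ terms cancel. Substituting $\Lambda=a(S_A+S_B)+2ah-\tau\ell_B$ gives
\begin{equation}\label{eq:drop}
\Phi_A+\Phi_B-\Phi_U\ge(1+b)(\bar\rho_A+\bar\rho_B-h)+b\tau[\ell_B]_+-\tau[-\ell_B]_+ .
\end{equation}

\step{Contraction.}
Let $x=2\bar\rho_B-h+\pi$. By the definition of $\pi$, we have $x\ge0$ and $\bar\rho_A+\bar\rho_B-h\ge x/2-\pi$. By Eq.~\eqref{eq:jensen}, $h-\pi\le2\rho_A\le2(h+\bar\rho_B+S_B)$, which says that $-\ell_B\le x/2$. Since $1+b-\tau=3b$, the right side of Eq.~\eqref{eq:drop} is at least $b\tau(x+[\ell_B]_+)-2\pi$. Eq.~\eqref{eq:jensen} also gives
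\[
\Phi_B\le(1+b)(2\bar\rho_B+S_B)=(1+b)(x-\pi+\ell_B)\le2(x+[\ell_B]_+).
\]
Therefore $\Phi_U\le\Phi_A+(1-b\tau/2)\Phi_B+2\pi$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:radius} for $b\ge1/2$]
Now $0<a\le1/2$ and $M(y,y')=\max\{ay+by',\,by+ay'\}$. Fix the constants
\[
t=b-a,\quad\theta=at\le\tfrac18,\quad\lambda=a(2-a),\quad\kappa=1+\tfrac\theta2,\quad\sigma=2b+\tfrac{a^3}8\le2,
\]
\[
\kappa_1=b+\tfrac12(a\kappa+b\lambda),\qquad\kappa_0=b+\tfrac12\bigl(a\kappa+\tfrac12b\lambda\bigr).
\]
Expanding in $a$ gives
\begin{equation}\label{eq:const}
\kappa_1=\kappa-\tfrac{a^2}4,\qquad\kappa_0=1-\tfrac{a^2}2-\tfrac{a^3}4,\qquad b\kappa_0+a\kappa_1=1-a^3+\tfrac{a^4}4,
\end{equation}
and $3/4<\kappa_0<\kappa_1$. Let $\psi(s,v)=\max\{bs,\,as+tv\}$. This function is nondecreasing in $v$, its slopes in $s$ lie in $[a,b]$, and
\begin{equation}\label{eq:psi}
M(u,s+g)=au+bg+\psi(s,u-g).
\end{equation}

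\step{The invariant.}
At each merge we will choose weights $r_A,r_B\in[a,b]$ with sum one, and set
\[
\nu_U=r_A\nu_A+r_B\nu_B,\qquad W_U=\beta h+r_AW_A+r_BW_B\le w_U.
\]
At a leaf, $\nu$ is the point mass and $W=0$. Since $M$ dominates every such weighted average, the induction in Lem.~\ref{lem:basic} gives
\begin{equation}\label{eq:linear}
e_U(f)\ge W_U+\E_{\nu_U}f,\qquad D(A,B)\ge W_A+W_B+\E_{\nu_A\times\nu_B}d .
\end{equation}
For $z\in X$, let $u_U(z)=e_U(d_z)-W_U$ and $g_U(z)=W_U-e_U(-d_z)$. Order clusters by formation time, with the leaves first in any order. For $m\ge0$, call $U$ \emph{$m$-tame} if
\begin{enumerate}
\item[(T1)] $\E_{\nu_U}u_U\le\kappa m$;
\item[(T2)] $\E_{\nu_U}g_U\le\lambda m$;
\item[(T3)] $u_U(z)-g_U(z)\le\sigma m$ for all $z\in X$;
\item[(T4)] for every older cluster $C$ coexisting with $U$, writing $s=D(U,C)-2W_U$,
\[
\min_zM\bigl(u_U(z),\,e_C(d_z)-W_U\bigr)\le(a\kappa+\tfrac12b\lambda)m+\psi(s,\sigma m).
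\]
\end{enumerate}
These properties persist when $m$ increases. A leaf $\{x\}$ is $0$-tame, with $z=x$ in (T4). For a child $A$ of $U$, write $s_A=h-2W_A$.

\step{Claim.}
\emph{There is a constant $c\in(0,1)$ with the following property. Suppose each child $A$ of $U$ is $m_A$-tame, with $m_A>0$ and $s_A\le2m_A$. Then the weights can be chosen so that, for $m=(1-c)(m_A+m_B)$, the cluster $U$ is $m$-tame and $\rho_U\le W_U+m$.}

\smallskip
The claim proves the proposition by induction. Suppose each child $A$ is $\Phi_A$-tame and $\rho_A\le W_A+\Phi_A$. Take $m_A=\Phi_A+\pi/2$, so that $s_A\le2m_A$, and set $\Phi_U=(1-c)(\Phi_A+\Phi_B+\pi)$. Here $m_A>0$, because $\pi=h>0$ if $A$ is a leaf and $\Phi_A>0$ otherwise. It remains to prove the claim.

\step{Choosing the weights.}
Name the children $H,L$ so that $\Delta=W_H-W_L=(s_L-s_H)/2\ge0$. We continue to write $A,B$ for the children in either order. Rescale all lengths so that $m_H+m_L=1$, and write $m_H=(1-j)/2$ and $m_L=(1+j)/2$. Put $o_A=\beta h+W_A-W_U$.
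\begin{itemize}
\item If $0\le j\le\theta$, the merge is \emph{tilted}. We take $r_H=b$, so $o_H=a\Delta$ and $o_L=-b\Delta$.
\item Otherwise it is \emph{even}. We take $r_H=1/2$, so $o_H=\Delta/2=-o_L$.
\end{itemize}
In both cases $\sum_Ar_Ao_A=0$ and $\sum_Ar_Am_A\le1/2$. By Eq.~\eqref{eq:linear}, $s_H+s_L\ge0$.

\step{Property (T1).}
Eq.~\eqref{eq:lower} gives $e_B(d_z)-W_A\le s_A+g_A(z)$. Hence
\begin{equation}\label{eq:side}
u_U(z)=o_A+M\bigl(u_A(z),\,e_B(d_z)-W_A\bigr)\le o_A+M\bigl(u_A(z),\,s_A+g_A(z)\bigr).
\end{equation}
By Eq.~\eqref{eq:psi} and the tameness of $A$,
\begin{equation}\label{eq:mean}
\E_{\nu_A}u_U\le o_A+(a\kappa+b\lambda)m_A+\psi(s_A,\sigma m_A)\le o_A+2\kappa_1m_A ,
\end{equation}
where we used $\psi(2m_A,2m_A)=2bm_A$. Averaging over the children gives $\E_{\nu_U}u_U\le\kappa_1<\kappa$.

\step{Property (T2).}
From $M(y,y')\ge by+ay'$ we get $g_U\le-o_A+bg_A+a(g_B+W_A-W_B)$. By Eq.~\eqref{eq:linear}, $\E_{\nu_A}g_B\le\E_{\nu_A\times\nu_B}d\le h-W_A-W_B$. Therefore
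\[
\E_{\nu_A}g_U\le-o_A+b\lambda m_A+as_B\le-o_A+b\lambda m_A+2am_B .
\]
For an even merge, the weighted average of these bounds is $b\lambda/2+a=\lambda-a^2b/2$. For a tilted merge it is larger by $tj(a-b\lambda/2)\le\frac18\cdot\frac32a^2$. In both cases $\E_{\nu_U}g_U\le\lambda-a^2/16$.

\step{Property (T3).}
Put $g_A'=g_A-o_A$. By Eq.~\eqref{eq:side} and $u_A-g_A\le2m_A$,
\[
u_U-g_A'\le2o_A+M(2m_A,s_A)=2o_A+2bm_A+as_A=:v_A .
\]
For an even merge, $-s_A\le s_B$ gives $v_A=\frac12s_B-\frac t2s_A+2bm_A\le bs_B+2bm_A\le2b$.

For a tilted merge, $v_H=as_L+2bm_H\le2b$. Also $s_L\le2m_H+2\Delta$ gives $v_L\le1+tj-2t\Delta$. For use in (T4), define
\[
k=2a\kappa_1+b\lambda,\qquad\Gamma=kj+t\Delta .
\]
We have $t+k\le1+a\theta+2ab<2$. So for a tilted merge $\Gamma\ge0$ and
\begin{equation}\label{eq:gamma}
v_L+\Gamma\le1+(t+k)j\le1+2\theta\le1+t=2b .
\end{equation}
Thus $v_H,v_L\le2b$ in all cases. Since $M\le\max$, we have $g_U\ge\min\{g_H',g_L'\}$. Hence $u_U-g_U\le2b<\sigma$.

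\step{Property (T4).}
Let $Y$ be the left side of (T4), and put $\xi_A=\beta h+D(A,C)-D(U,C)$. Because $C$ is older than $U$, the LW update gives $M(\xi_H,\xi_L)=0$. Hence $\{\xi_H,\xi_L\}=\{a\zeta,-b\zeta\}$ for some $\zeta\ge0$. Eq.~\eqref{eq:lower} for the pair $A,C$ gives $e_C(d_z)-W_U\le s+\xi_A+g_A'(z)$. Apply Eq.~\eqref{eq:psi}, average over $z\sim\nu_A$, and use Eq.~\eqref{eq:mean}. For each child $A$, this yields
\[
Y\le K_A+\psi(s+\xi_A,v_A),\qquad\text{where } K_A=km_A-to_A .
\]
Note that $\sum_Ar_AK_A\le k/2$. We show that
\begin{equation}\label{eq:t4}
Y\le k/2+\psi(s,2b).
\end{equation}
For an even merge, average the two bounds. The shift $a\zeta$ raises $\psi(\cdot,2b)$ by at most $ab\zeta$, and the shift $-b\zeta$ lowers it by at least $ab\zeta$.

For a tilted merge, $K_L-K_H=\Gamma$, so $K_H+a\Gamma=K_L-b\Gamma\le k/2$. If $b\xi_H\le a\Gamma$, the bound from $H$ gives Eq.~\eqref{eq:t4}. Otherwise $\xi_H>0$ and $\xi_L=-b\xi_H/a<-\Gamma$. The bound from $L$ then gives
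\[
Y\le K_L+\psi(s-\Gamma,v_L)=K_L-b\Gamma+\psi(s,v_L+\Gamma),
\]
and Eq.~\eqref{eq:t4} follows from Eq.~\eqref{eq:gamma}.

Since $k/2=a\kappa_1+\frac12b\lambda<a\kappa+\frac12b\lambda$ and $2b<\sigma$, all four properties hold with $m=1-c$ for a small enough constant $c>0$.

\step{The radius.}
Let $\kappa_A=\kappa_0$ for the newer child and $\kappa_A=\kappa_1$ for the older one. Define
\[
x_A=2m_A-s_A\ge0,\qquad\phi_A=\min\{bx_A,\ ax_A+2\theta m_A\},\qquad Q_A=o_A+2\kappa_Am_A-\phi_A .
\]
Then $\psi(s_A,2bm_A)=2bm_A-\phi_A$. For both children we have
\[
\rho_U-W_U\le Q_A+(\sigma-2b)=Q_A+a^3/8 .
\]
For the older child this is the first inequality in Eq.~\eqref{eq:mean}. For the newer child it follows from the equality in Eq.~\eqref{eq:side} and (T4) for that child. It therefore suffices to prove $\min\{Q_H,Q_L\}\le1-a^3/4$. Put $\omega=\Delta-j$. Since $x_H-x_L=2\omega$, we have $x_H\ge2\omega$ and $x_L\ge-2\omega$. We use Eq.~\eqref{eq:const} throughout.

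\smallskip\noindent\emph{Case $0\le j\le\theta$.}
Here $\phi_H\ge ax_H\ge a\omega$. Also $\phi_L\ge-b\omega$, because $-\omega\le j\le\theta\le2\theta m_L$. Thus
\[
Q_H\le aj+\kappa_H(1-j),\qquad Q_L\le-bj+\kappa_L(1+j).
\]
If $H$ is newer, then $Q_H\le\kappa_0$. If $L$ is newer, then $\kappa_0<1$ gives
\begin{align*}
bQ_L+aQ_H&\le1+b(\kappa_0-1)(1+j)+a(\kappa_1-1)(1-j)\\
&\le1-(1-j)(a^3-a^4/4)\le1-a^3/2 .
\end{align*}

\noindent\emph{Case $j<0$.}
If $L$ is newer, then $Q_L\le\kappa_0$. Suppose $H$ is newer, and let $y=\Delta/2-j$, so that $x_H\ge2y$. If $y\le\theta$, then $\phi_H\ge y$ and $Q_H\le\kappa_0+y-\phi_H\le\kappa_0$. If $y>\theta$, then
\[
Q_L\le-\Delta/2+\kappa_1(1+j)\le\kappa_1-y/2\le1-a^2/4 .
\]

\noindent\emph{Case $j>\theta$.}
Here $Q_H\le(j+\omega)/2+\kappa_1(1-j)-\phi_H$. If $\phi_H\ge\omega/2$, then
\[
Q_H\le\tfrac12+(\kappa_1-\tfrac12)(1-\theta)\le1-\tfrac7{32}a^2 .
\]
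Otherwise $\omega>0$ and $\phi_H<bx_H$, so $\phi_H\ge2a\omega+\theta(1-j)$. If $\omega\ge j/2$, then $\theta\le a$ gives
\[
\tfrac12(Q_H+Q_L)\le\kappa_1-\tfrac12\phi_H\le1-\tfrac{a^2}4-a\omega+\tfrac{\theta j}2\le1-\tfrac{a^2}4 .
\]
If $\omega<j/2$, then $Q_H\le\frac34j+(\kappa_1-\theta)(1-j)\le1-a^2/4$.

\smallskip
Each of these bounds is at most $1-a^3/4$. Thus $\rho_U-W_U\le1-a^3/8$, and the claim follows on taking $c\le a^3/8$.
\end{proof}

\section{LW Parameters}\label{app:params}

The table applies Thm.~\ref{thm:main} and Prop.~\ref{prop:lower} to particular rules, in the sign convention of Eq.~\eqref{eq:lw}.

\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
\textbf{Method} & $\alpha$ & $\beta$ & $\gamma$ & $\ratio(n)$\\
\midrule
SL & $1/2$ & $0$ & $-1/2$ & $\Omega(n/\log n)$\\
WPGMA & $1/2$ & $0$ & $0$ & $\Omega(n/\log n)$\\
CL & $1/2$ & $0$ & $1/2$ & $\Omega(\log\log n)$\\
Flexible strategy & $(1-\beta)/2$ & $\beta<1$ & $0$ & unbounded\\
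WPGMA with a height term & $1/2$ & $0<\beta<1/2$ & $0$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Approximation Ratio Lower Bounds}\label{app:lower}

This appendix proves Prop.~\ref{prop:lower}. Until App.~\ref{app:alpha}, we assume $\alpha=1/2$, $b\ge0$ and $\beta\ge0$.

\paragraph{Removing Ties.}
It suffices to exhibit one valid run of high cost. Given such a run, add $\varepsilon K^{i(x,y)}$ to each distance $d(x,y)$ with $x\ne y$, where $i(x,y)$ is the step that joins $x$ and $y$. The added term is an ultrametric, so the result is a metric. The index $i(x,y)$ takes a single value $i(A,C)$ on any two coexisting clusters $A,C$. Since $a+b=1$, induction shows that just before step $i$ each $D(A,C)$ has changed by $\varepsilon K^{i(A,C)}+O(\varepsilon K^{i-1})$, with a constant independent of $K$ and $\varepsilon$. For large $K$ the given run is therefore the only valid one. As $\varepsilon\to0$, all costs converge to their original values.

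\paragraph{Uniform Clusters.}
Call a cluster $A$ \emph{uniform} if the sum of $\beta h_V$ along every root-to-leaf path of its subtree has the same value $w_A$. For uniform $A,B$, induction gives
\[
D(A,B)=w_A+w_B+D_0(A,B),
\]
where $D_0$ is computed along the same merges with the $\beta$ term omitted. We have $M=\min+b(\max-\min)$. Hence $D_0(A,B)\ge\min_{A\times B}d$, with equality if $b=0$ or if $d$ is constant on $A\times B$. If $b\ge1$, then $D_0(A,B)\ge\max_{A\times B}d$.

For $N=2^L$, let $\delta$ be the dyadic ultrametric on $[N]$. That is, for $i\ne i'$ we set $\delta(i,i')=2^{k-1}$, where $2^k$ is the size of the smallest dyadic interval containing both.

\subsection{The Side \texorpdfstring{$\beta=0$}{beta = 0}}

Let $b<1$. Choose an integer $L=O(\log n)$ with $L\ge\log_2n$ and $b^L\le1/(n+1)$. On points $x_1,\dots,x_n$, set
\[
d(x_i,x_j)=\lceil(j-i)/L\rceil+j/n\qquad(i<j),
\]
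which is a sum of two metrics. We show that the rule can build $U_k=\{x_1,\dots,x_k\}$ for $k=2,\dots,n$ in turn.

For $j>k$, the distance $d(x_i,x_j)$ is nonincreasing in $i\le k$. By induction, $D(U_k,x_j)=a\,d(x_k,x_j)+b\,D(U_{k-1},x_j)$. Thus $D(U_k,x_j)=\E\,d(x_{k+1-G},x_j)$ for a random $G\in[k]$ with $\Pr[G>i]\le b^i$ for $i\ge1$. This is increasing in $j$, and
\[
D(U_k,x_{k+1})\le\frac{k+1}n+1+\sum_{r\ge1}b^{rL}\le1+\frac{k+2}n .
\]
Any two remaining singletons are at least this far apart, so the run is valid. It costs at least $n(n-1)/(2L)$. An interval of $m$ points has diameter at most $m/L+2$, so a balanced tree of intervals costs at most $3n$. The ratio is $\Omega(n/\log n)$.

\subsection{The Side \texorpdfstring{$\gamma=-1/2$}{gamma = -1/2}}

Let $b=0$, and let $X=[N]^2$ with the $L_1$ metric and $N=2^L$. In round $k=1,\dots,L$, merge sibling dyadic intervals of size $2^{k-1}$ within each row. All clusters are uniform, with a penalty that depends only on their size and is nondecreasing in it. Each prescribed pair has $D_0=1$ and the smallest penalties present, so the run is valid. It costs at least $N\sum_{k}2^{L-k}(2^k-1)\ge(L-1)N^2$. A quadtree, with three binary merges per square, costs at most $\sum_k3\cdot4^{L-k}2^{k+1}\le6N^2$. The ratio is $\Omega(\log n)$.

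\subsection{The Side \texorpdfstring{$\gamma\ge1/2$}{gamma >= 1/2}}

Let $b\ge1$. The instance follows the pattern of the cube-connected cycles of \citet{PV1981}, with each cycle replaced by an ultrametric. Let $X=[N]^N\times[N]$, so $n=N^{N+1}$. Put $d=\max_{j\in[N]}d^{(j)}$, where
\[
d^{(j)}\bigl((v,i),(v',i')\bigr)=
\begin{cases}
\delta(i,i')&\text{if }v_j=v_j',\\
\delta(i,j)+1+\delta(j,i')&\text{otherwise}.
\end{cases}
\]
Each $d^{(j)}$ is pulled back from the shortest-path metric on $N$ copies of $([N],\delta)$ whose points $j$ are joined pairwise by unit edges. Hence $d$ is a metric.

In round $k=1,\dots,L$, merge $\{v\}\times I$ with $\{v\}\times I'$ for all $v$ and all sibling dyadic intervals $I,I'$ of size $2^{k-1}$. As before, the clusters are uniform and the prescribed pairs have the smallest penalties present. These pairs have $D_0=2^{k-1}$. So it suffices to show that any two clusters present in round $k$ have a cross pair at distance at least $2^{k-1}$. This is clear if $k=1$ or if they have the same $v$. Otherwise, their vectors differ in some coordinate $j$. Each of the two intervals has $\delta$-diameter at least $2^{k-2}$, so by the ultrametric inequality it contains a point at distance at least $2^{k-2}$ from $j$. These two points have $d^{(j)}>2^{k-1}$.

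Each round costs $n/2$, so the run costs at least $nL/2$. For comparison, group $(v,i)$ with all points $(v',i)$ such that $v'$ agrees with $v$ outside coordinate $i$. This partitions $X$ into $n/N$ groups of diameter one, and $\diam(X)\le N+1$. Merging within groups first gives $\OPT\le n+(n/N)(N+1)\le3n$. The ratio is at least $L/6=\Omega(\log\log n)$.

\subsection{The Side \texorpdfstring{$\beta\ge1/2$}{beta >= 1/2}}

Let $L=m^2$, $N=2^L$ and $X=[m]\times[N]\times\{0,1\}$. The \emph{twins} $(i,x,0)$ and $(i,x,1)$ are at distance $2i$. Any other two points $(i,x,\cdot)$ and $(i',x',\cdot)$ are at distance $2m+\delta(x,x')$. This is the sum of an ultrametric and a pseudometric. We call $i$ the \emph{class} of a point. All pairs other than twins have $D\ge2m$, so the rule can first merge all twins in order of class.

The run continues in stages $j=(k-1)m+i$, for $k\in[L]$ and $i\in[m]$. Stage $j$ merges the clusters of class $i$ that lie over sibling dyadic intervals of size $R_j=2^{\lfloor(j-1)/m\rfloor}$. All clusters are uniform. Let $v_j$ be $m$ plus the penalty of the clusters entering stage $j$. The merges of that stage have height $2v_j+R_j$, so
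\[
v_i=m+2\beta i\quad(i\le m),\qquad v_{j+m}=(1+2\beta)v_j+\beta R_j ,
\]
and we use this recurrence to define $v_j$ for all $j$.

We claim that $v_{j+1}-v_j\ge R_j$. For $j<m$ the gap is $2\beta\ge1$, and for $j=m$ it is at least $2\beta+4\beta^2$. For later indices, induction gives
\[
v_{j+m+1}-v_{j+m}\ge(1+2\beta)(v_{j+1}-v_j)\ge2R_j=R_{j+m}.
\]
During stage $j$, two clusters that are both due to merge in that stage have $D\ge2v_j+R_j$. Every other pair has $D\ge v_j+v_{j+1}\ge2v_j+R_j$. So the run is valid.

Each stage costs at least $N/2$, for a total of at least $mLN/2$. A better tree first merges the $2m$ points over each $x$ and then follows the dyadic tree on $[N]$. It costs at most $N(4m^2+2m+L/2)$. The ratio is at least $m/13=\Omega(\sqrt{\log n})$.

\subsection{Rules with \texorpdfstring{$\alpha\ne1/2$}{alpha other than 1/2}}\label{app:alpha}

Suppose first that $\alpha>0$. Take sites $z_1,\dots,z_m$ with $d(z_1,z_j)=1$ for $j>1$ and all other distances $1/m$. Replace $z_i$ by a set $Z_i$ of $2^{k_i}$ copies. Arrange these in a complete binary tree, and put copies that meet at level $\ell$ at distance $\varepsilon^{K+1-\ell}$, where $K=\max_ik_i$. For small $\varepsilon$, the rule assembles the sets $Z_i$ level by level. Indeed, at level $\ell$ sibling pairs have $D=O(\varepsilon^{K+1-\ell})$, while all other pairs have $D=\Omega(\varepsilon^{K-\ell})$. Afterwards,
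\[
D(Z_i,Z_j)=(2\alpha)^{k_i+k_j}d(z_i,z_j)+O(\varepsilon).
\]
Since $2\alpha\ne1$, we can choose the $k_i$ so that $(2\alpha)^{k_i}$ is proportional to $J^i$, with $J$ as large as we wish. The rule is positively homogeneous, so in the limit $\varepsilon\to0$ we may take $D(Z_i,Z_j)=J^{i+j}d(z_i,z_j)$.

Let $U_k=Z_1\cup\dots\cup Z_k$. For fixed $m$ and large $J$, we show by induction that $U_k$ is formed, and that $D(U_k,Z_j)$ is $O(J^{k+j})$ and strictly increasing in $j>k$. This holds for $k=1$. Given the statement for $k-1$, the unique closest pair is $U_{k-1},Z_k$. Its value is $O(J^{2k-1})$, whereas any two of the remaining sets $Z_i$ have $D\ge J^{2k+1}/m$. If $b>0$, the update gives $D(U_k,Z_j)=(b/m+o(1))J^{k+j}$. If $b=0$, it gives $2\alpha D(U_{k-1},Z_j)+\beta h_{U_k}$. Both have the required properties.

All these choices are strict, so they persist for small $\varepsilon>0$. The run costs at least $m-1$. Adding $Z_1$ last shows that $\OPT\le3$ for small $\varepsilon$.

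Finally, suppose $\alpha=0$, so that $\beta\ge1$. Take two groups of $2m$ points, with distance $1/m$ within a group and $1$ between the groups. Whenever $D(A,C)=D(B,C)$, the update equals $\beta D(A,B)\ge D(A,B)$. The rule can therefore first pair up the points within each group, after which every value of $D$ equals $\beta/m$. It can then match the $m$ pairs of one group with those of the other. This costs at least $m$, while $\OPT\le5$. This completes the proof of Prop.~\ref{prop:lower}. \qed

\end{document}
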